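# On the descent test in sequential quadratic programming: generic attraction to saddle points and maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov proved that near a minimizer satisfying standard assumptions, the sequential quadratic programming (SQP) direction computed with the exact Hessian is a descent direction for the $l_1$-penalty function. They also considered a linesearch method that modifies the Hessian only when a descent test fails. We ask whether this test keeps the method away from nonoptimal stationary points, and show that generically it does not.

Take a real-analytic problem in $n$ variables, and add a cubic polynomial to the objective and quadratic polynomials to the constraints. For almost all such polynomials, every stationary point with $s\ge1$ active constraints has the following property, whatever its inertia. From all but a fraction $O(r^s\ln^{n+4}(1/r))$ of the primal-dual starting points within distance $r$, the test never fails, all stepsizes equal one, and the method converges quadratically to that point. We assume that the subproblem solver returns the nearby stationary point (automatic for equality constraints), that multipliers of inactive constraints start at zero, and that the penalty parameters stay in a compact interval above the multiplier norm. The exponent $s$ is sharp at every such point that is not a local minimizer. At a nondegenerate stationary point where some active constraint has a definite Hessian, the bound $O(r^s)$ holds for all $C^3$ data.

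**Keywords:** sequential quadratic programming; penalty function; descent test; saddle point; domain of attraction

**AMS Subject Classification:** 90C30; 90C55; 65K05

## 1. Introduction

This paper is concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. At an iterate $(x^k,\lambda^k,\mu^k)$, the SQP method finds a stationary point $p^k$, with multipliers $(\lambda^{k+1},\mu^{k+1})$, of the subproblem

$$\begin{array}{ll}\text{minimize}&\langle f'(x^k),p\rangle+\frac12\langle H_kp,p\rangle\\ \text{subject to}&h(x^k)+h'(x^k)p=0,\quad g(x^k)+g'(x^k)p\le0.\end{array} \tag{2}$$

The Newtonian choice of $H_k$ is the Hessian at $x^k$ of the Lagrangian $f+\langle\lambda^k,h\rangle+\langle\mu^k,g\rangle$. Progress is commonly measured by the penalty function

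$$\varphi_c=f+cv,\qquad v(x)=\|h(x)\|_1+\|\max\{0,g(x)\}\|_1 .$$

Izmailov and Solodov [9, Theorem 3.2] studied this choice near a solution satisfying the strict Mangasarian–Fromovitz and second-order sufficient conditions. They showed that for suitable $c_k$ and $\gamma>0$, the direction passes the *descent test*

$$\Delta_k:=\langle f'(x^k),p^k\rangle-c_kv(x^k)\le-\gamma\|p^k\|^2, \tag{3}$$

even though $H_k$ can be indefinite. Their model algorithm [9, Algorithm 5.1] therefore tries the exact Hessian first and modifies it only if (3) fails. It then backtracks from $\alpha=1$ until

$$\varphi_{c_k}(x^k+\alpha p^k)\le\varphi_{c_k}(x^k)+\varepsilon\alpha\Delta_k, \tag{4}$$

where $\varepsilon\in(0,1)$, and sets $x^{k+1}=x^k+\alpha p^k$.

We address the converse question. Near a saddle point or a constrained maximizer, do (3) and (4) notice that the Newton iterates are heading for the wrong point? One might expect so. A nondegenerate point of this kind does not minimize $\varphi_c$, the test fails arbitrarily close to it, and it is applied infinitely many times.

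Our main result, Theorem 4.3, says that for generic analytic problems they typically never intervene. Near every stationary point with $s\ge1$ active constraints, the proportion of starting points at distance at most $r$ from which (3), or (4) with $\alpha=1$, *ever* fails is $O(r^s\ln^{n+4}(1/r))$. At a nonoptimal point, a proportion of order $r^s$ already fails the first test. Up to the logarithm, then, all subsequent tests together detect no more than the first. In particular, in the equality-constrained case, the domains of attraction of local maximizers have Lebesgue density one at the corresponding primal-dual points.

Local convergence of the unsafeguarded Newton method to any nondegenerate stationary point is classical. Methods that dispense with inertia information, such as [3, 4], come with first-order guarantees, and it is understood that their limits need not be minimizers. We are not aware of earlier estimates of the domains of attraction of such limits. The behaviour found here is opposite to that of gradient methods [10] and proximal methods [5], which under suitable assumptions avoid strict saddle points from almost all starting points. The latter class includes the prox-linear method, which applies to $\varphi_c$ itself.

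Two ingredients of the proof have earlier sources. That the unit step is at risk only at points very close to the constraints is familiar, near minimizers, from the analysis of the Maratos effect; see [2, Chapter 17]. Estimating volumes of iterated images and preimages through sublevel sets of a Jacobian is a technique of complex dynamics; see [6, 7]. In our setting, each Newton step squares the size of the set that must be avoided, while each preimage can cost a square root. These effects balance exactly, so the Jacobian estimate must be sharp up to logarithms.

Section 2 fixes the setting. Section 3 locates the points where the tests can fail, proves the lower bound, and treats constraints with definite curvature. Section 4 contains the main result. Section 5 allows some constraints to remain affine and shows that some constraint curvature is needed.

## 2. On SQP iterations near a nondegenerate stationary point

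Let $\bar x$ be a stationary point of (1) with multipliers $(\bar\lambda,\bar\mu)$, and let the data be of class $C^3$ near $\bar x$. With $A=\{i\mid g_i(\bar x)=0\}$, put

$$G=(h,g_A):\mathbb R^n\to\mathbb R^s,\qquad y=(\lambda,\mu_A),\qquad z=(x,y)\in\mathbb R^d,\quad d=n+s,$$

and

$$L(z)=f(x)+\langle y,G(x)\rangle,\qquad F(z)=(L_x(z),G(x)),\qquad \bar H=L_{xx}(\bar z).$$

We call $\bar x$ *nondegenerate* if $\bar\mu_A>0$ and $F'(\bar z)$ is nonsingular. The second condition means that $G'(\bar x)$ has rank $s$ and that the quadratic form of $\bar H$ is nondegenerate on $\ker G'(\bar x)$. Nothing is assumed about the sign of this form.

Define the Newton map $N$ by

$$w(z)=(\xi,\eta)=F'(z)^{-1}F(z),\qquad N(z)=z-w(z).$$

Its primal step is $p=-\xi$. We write $u=x-\bar x$, and $B_r$ for the closed Euclidean ball of radius $r$ around $\bar z$. The letter $C$ denotes positive constants that may change from line to line.

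The next estimate is a quantitative form, for nondegenerate points, of the primal estimate in [9, Theorem 2.2]. The factor $\|u\|$ in it will be important in Section 4. For stabilized SQP such an estimate is false [11].

**Lemma 2.1.** *If $F'(\bar z)$ is nonsingular, there exist $C_0\ge1$ and $r_0\in(0,1/4]$ with $C_0r_0\le1/2$ such that*

$$\|N(z)-\bar z\|\le C_0\|u\|\,\|z-\bar z\|\qquad\forall z\in U:=B_{r_0}. \tag{5}$$

*Proof.* We have $F'(z)(N(z)-\bar z)=F'(z)(z-\bar z)-F(z)$. The two blocks of the right-hand side are

$$L_{xx}(x,y)u-L_x(x,\bar y)=O(\|u\|\,\|z-\bar z\|),\qquad G'(x)u-G(x)=O(\|u\|^2).$$

It remains to note that $F'(z)^{-1}$ is bounded near $\bar z$. □

It follows that $N(B_r)\subset B_r$ for $r\le r_0$, so we may reduce $r_0$ whenever needed. Also, on $U$,

$$\tfrac12\|u\|\le\|\xi\|\le\tfrac32\|u\|,\qquad \tfrac12\|z-\bar z\|\le\|w\|\le\tfrac32\|z-\bar z\|. \tag{6}$$

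For $z^0\in B_r$, the Newton iterates $z^k=N^k(z^0)$ converge quadratically, and

$$\|z^k-\bar z\|\le(C_0r)^{2^k}. \tag{7}$$

Let $\bar x$ be nondegenerate, and let the multipliers of inactive constraints be zero. For a short primal-dual step, the inactive linearized constraints remain inactive and the multipliers indexed by $A$ remain positive. Hence $N(z^k)$, completed by zeros, is the only nearby primal-dual iterate that (2) can produce with the exact Hessian. It is the one selected by the localization condition [9, (6)], and we assume that the solver returns it. Without inequality constraints there is no other stationary point to return.

Fix any $\gamma>0$, any $\varepsilon\in(0,1)$, and any numbers $c_+\ge c_->\|\bar y\|_\infty$.

**Definition 2.2.** A point $z^0\in U$ is *exceptional* if, along its Newton sequence, either (3) or (4) with $\alpha=1$ fails for some $k$ and some $c_k\in[c_-,c_+]$. We denote by $\pi(r)$ the volume of the set of exceptional points in $B_r$, divided by the volume of $B_r$.

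The exceptional set is relatively open in $U$, and hence measurable. From a nonexceptional point, the model algorithm with $c_k\in[c_-,c_+]$ reproduces the Newton sequence. It never modifies the Hessian, never backtracks, and converges quadratically to $\bar z$, or stops at $\bar x$.

**Remark 1.** The basic penalty update in [9, Section 3] always produces values of the form $c_k=\|y^i\|_\infty+\bar c+\delta$, with $1\le i\le k+1$ and fixed $\bar c,\delta>0$. For small $r_0$, these values lie in an interval $[c_-,c_+]$ of the required kind.

## 3. On descent directions at nonoptimal stationary points

For $\kappa>0$, define

$$E=\{z\in U\mid \|G(x)\|<\kappa\|u\|^2\},\qquad E^\infty=\bigcup_{k\ge0}N^{-k}(E),$$

where preimages are taken in $U$. On $E\cap B_r$ we have $\|G'(\bar x)u\|\le Cr^2$. Since $G'(\bar x)$ has rank $s$,

$$\operatorname{vol}(E\cap B_r)\le Cr^{d+s}. \tag{8}$$

**Lemma 3.1.** *Let $\bar x$ be nondegenerate. There exist $\kappa>0$ and $r_0>0$ such that at every $z\in U\setminus E$, the Newton step satisfies (3), and (4) with $\alpha=1$, for all penalty parameters in $[c_-,c_+]$. Consequently, all exceptional points belong to $E^\infty$.*

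*Proof.* Put $\sigma_c(x)=cv(x)-\langle\bar y,G(x)\rangle$. Near $\bar x$,

$$\sigma_c=\sum_{i=1}^l\big(c|h_i|-\bar\lambda_ih_i\big)+\sum_{i\in A}\big(c\max\{0,g_i\}-\bar\mu_ig_i\big).$$

Since $c_->\|\bar y\|_\infty$ and $\bar\mu_A>0$, uniformly in $c\in[c_-,c_+]$ we have

$$C^{-1}\|G(x)\|\le\sigma_c(x)\le C\|G(x)\|. \tag{9}$$

The identity $\varphi_c(x)=L(x,\bar y)+\sigma_c(x)$ gives

$$\varphi_c(x)-f(\bar x)=\sigma_c(x)+\tfrac12\langle\bar Hu,u\rangle+O(\|u\|^3). \tag{10}$$

Next, $G'(x)p=-G(x)$, and $p=-u+O(\|u\|\,\|z-\bar z\|)$ by (5). Hence the quantity $\Delta$ in (3) satisfies

$$\Delta=\langle L_x(x,\bar y),p\rangle-\sigma_c(x)=-\sigma_c(x)-\langle\bar Hu,u\rangle+O(\|u\|^2\|z-\bar z\|). \tag{11}$$

Finally, $G(x+p)=O(\|p\|^2)$. Applying (9) and (10) at $x+p$ yields $\varphi_c(x+p)-f(\bar x)=O(\|u\|^2)$. Therefore

$$\Delta+\gamma\|p\|^2\le-\sigma_c(x)+C\|u\|^2,$$

$$\varphi_c(x+p)-\varphi_c(x)-\varepsilon\Delta\le-(1-\varepsilon)\sigma_c(x)+C\|u\|^2.$$

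By (9), both right-hand sides are nonpositive outside $E$ if $\kappa$ is large enough. □

At nonoptimal points, the test does fail on a set of the size allowed by (8).

**Proposition 3.2.** *Let $\bar x$ be a nondegenerate stationary point which is not a local minimizer. For all small $r$, there is a subset of $B_r$ of volume at least $r^{d+s}/C$ on which $\Delta>0$ and $\varphi_c(x)<\varphi_c(\bar x)$ for all $c\in[c_-,c_+]$. In particular, $\pi(r)\ge r^s/C$.*

*Proof.* The form of $\bar H$ on $\ker G'(\bar x)$ is nondegenerate and not positive definite. Choose a unit vector $\bar\xi$ in this subspace with $\langle\bar H\bar\xi,\bar\xi\rangle=-4b<0$.

Let $t$ be the orthogonal projection of $u$ onto $\ker G'(\bar x)$. Then $(t,G(x))$ are local coordinates, and $u=t+O(\|G(x)\|+\|t\|^2)$. For a small fixed $\tau>0$, consider the points satisfying

$$\|t-r\bar\xi/2\|\le\tau r,\qquad\|G(x)\|\le\tau r^2,\qquad\|y-\bar y\|\le\tau r.$$

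For small $r$ they lie in $B_r$, and their volume is of order $r^{n-s}r^{2s}r^s=r^{d+s}$. If $\tau$ is small enough, they satisfy $\langle\bar Hu,u\rangle\le-br^2/2$ and $\sigma_c(x)\le br^2/8$. The assertions now follow from (10) and (11). □

From these points, no method that decreases a fixed $\varphi_c$ with $c\in[c_-,c_+]$ can converge to $\bar x$. The question is how many further starting points are lost by entering $E$ later. Under one simple condition, none are.

**Theorem 3.3.** *Let the data be of class $C^3$, let $\bar x$ be nondegenerate, and suppose that*

$$G''(\bar x)[\zeta,\zeta]\ne0\qquad\forall\zeta\in\mathbb R^n\setminus\{0\}. \tag{12}$$

*Then, for small $r_0$, all exceptional points belong to $E$, and $\pi(r)=O(r^s)$.*

*Proof.* By Taylor's formula, (6) and (12),

$$\|G(x+p)\|=\big\|\tfrac12G''(\bar x)[p,p]\big\|+O(\|u\|^3)\ge\|u\|^2/C.$$

By (5), $\kappa\|x+p-\bar x\|^2\le\kappa C_0^2r_0^2\|u\|^2$. Thus $N(U)\cap E=\emptyset$ for small $r_0$. Apply Lemma 3.1 and (8). □

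Condition (12) holds if one active constraint has a definite Hessian. For instance, under the constraint $\|x\|^2=1$, the theorem applies to every nondegenerate stationary point of every $C^3$ objective.

## 4. Generic problems

Without (12), a Newton step can land in $E$, and we have to measure how often this happens. We use the weight

$$\omega(t)=t^{-d}\ln^{-2}(1/t),$$

which is decreasing on $(0,1/4]$ because $d\ge2$, and the finite measure

$$\nu(X)=\int_X\omega(\|z-\bar z\|)\,dz,\qquad X\subset U.$$

Differentiating $F'(z)w(z)=F(z)$ gives

$$N'(z)=F'(z)^{-1}F''(z)[w(z)], \tag{13}$$

where $F''(z)[w]$ is the derivative of the matrix $F'$ in the direction $w$. Outside the null set where $\xi=0$, put

$$j(z)=\frac{|\det F''(z)[w]|}{\|\xi\|^d\,\big(1+\ln(\|w\|/\|\xi\|)\big)^2},\qquad w=(\xi,\eta)=w(z).$$

Set $\beta=n+2$. We shall need the following condition: for some $r_0$ and $C$,

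$$\nu\{z\in B_{r_0}\mid j(z)\le t\}\le Ct\ln^\beta(1/t)\qquad\forall t\in(0,1/2]. \tag{14}$$

We first show that (14) is sufficient, and then that it is generic. The signs of the multipliers play no role in these two steps.

**Theorem 4.1.** *Let $f$ and $G$ be real-analytic near $\bar x$, with $s\ge1$. Suppose that $F(\bar z)=0$, that $F'(\bar z)$ is nonsingular, and that (14) holds. Then, for every $\kappa>0$,*

$$\operatorname{vol}(E^\infty\cap B_r)=O\big(r^{d+s}\ln^{n+4}(1/r)\big)\qquad\text{as }r\to0.$$

*Proof.* Reduce $r_0$ so that $N$ is analytic on a neighbourhood of $U$ and (14) holds on $U$.

*Step 1: the Jacobian with respect to $\nu$.* Let $u\ne0$ and $N(z)\ne\bar z$. Put $\rho=\|z-\bar z\|$ and $\rho'=C_0\|u\|\rho\le\rho/2$. Since $C_0\ge1$ and $\ln(1/\rho)\ge1$,

$$\ln(1/\rho')\le2\ln(1/\rho)+\ln(\rho/\|u\|)\le\ln(1/\rho)\big(2+\ln(\rho/\|u\|)\big).$$

By (5) and the monotonicity of $\omega$,

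$$\omega(\|N(z)-\bar z\|)\ge\omega(\rho')\ge\frac{\omega(\rho)}{(C_0\|u\|)^d\big(2+\ln(\rho/\|u\|)\big)^2}.$$

Together with (6) and (13), this gives

$$j(z)\,\omega(\|z-\bar z\|)\le C\,|\det N'(z)|\,\omega(\|N(z)-\bar z\|). \tag{15}$$

*Step 2: one preimage.* We use the following uniform finiteness theorem [1, Theorem 3.14]: if a map is real-analytic near a closed ball, the number of connected components of its fibres in that ball is uniformly bounded. A point where $N'$ is nonsingular is isolated in its fibre. Hence each fibre of $N$ in $U$ contains at most $M$ such points, for some $M$.

Let $X\subset U$ be a Borel set, let $t\in(0,1/2]$, and put $Y=N^{-1}(X)\cap\{j>t\}$. The matrix $N'$ is nonsingular on $Y$. In particular, only finitely many points of $Y$ are mapped to $\bar z$. By (15) and the change of variables formula with multiplicities,

$$\nu(Y)\le\frac Ct\int_Y|\det N'(z)|\,\omega(\|N(z)-\bar z\|)\,dz\le\frac{CM}{t}\,\nu(X).$$

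Adding (14), we obtain

$$\nu(N^{-1}(X))\le C\big(t\ln^\beta(1/t)+\nu(X)/t\big).$$

Suppose that $\nu(X)\le b$, where $0<b\le1/4$, and take $t=b^{1/2}\ln^{-\beta/2}(1/b)$. Then $t\le1/2$ and $\ln(1/t)\le C\ln(1/b)$. Thus there is a constant $C_1$ such that

$$\nu(X)\le b\le\tfrac14\quad\Longrightarrow\quad\nu(N^{-1}(X))\le C_1\big(b\ln^\beta(1/b)\big)^{1/2}. \tag{16}$$

*Step 3: all preimages.* Put

$$\rho_k=(C_0r)^{2^k},\qquad a_k=\rho_k^s,\qquad E_k=E\cap B_{\rho_k}.$$

Summing (8) over dyadic shells, and using $\omega(t)\le t^{-d}$ and $s\ge1$, gives $\nu(E_k)\le C_2a_k$. By (7),

$$E^\infty\cap B_r\subset\bigcup_{k\ge0}N^{-k}(E_k).$$

Applying (16) to each term separately would give bounds that are not summable, so we estimate the union in nested form. Fix an integer $K$ and define

$$X_K=E_K,\qquad X_k=E_k\cup N^{-1}(X_{k+1})\quad(0\le k<K).$$

Let

$$\Gamma=\max\{1,\,2C_2,\,(2^{\beta+1}C_1)^2\},\qquad b_k=\Gamma a_k\ln^\beta(1/a_k).$$

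If $r$ is small enough, then for all $k$ we have $a_k\le b_k\le1/4$ and $\nu(E_k)\le b_k/2$.

We claim that $\nu(X_k)\le b_k$ for $0\le k\le K$. This holds for $k=K$. Suppose it holds for $k+1$. Since $a_{k+1}=a_k^2$,

$$b_{k+1}=2^\beta\Gamma a_k^2\ln^\beta(1/a_k),\qquad\ln(1/b_{k+1})\le2\ln(1/a_k).$$

Then (16) yields

$$\nu(N^{-1}(X_{k+1}))\le2^\beta C_1\Gamma^{1/2}a_k\ln^\beta(1/a_k)\le b_k/2.$$

Adding $\nu(E_k)$ proves the claim.

The bound $\nu(X_0)\le b_0$ does not depend on $K$, and $X_0=\bigcup_{k\le K}N^{-k}(E_k)$. Letting $K\to\infty$ gives

$$\nu(E^\infty\cap B_r)\le b_0\le Cr^s\ln^\beta(1/r).$$

On $B_r$, the density of $\nu$ is at least $\omega(r)$. Dividing by $\omega(r)$ completes the proof. □

We next verify (14) by averaging over perturbations. Let $a=(T,Q)$, where $T$ is a symmetric trilinear form on $\mathbb R^n$ and $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R^s$ is symmetric and bilinear. Define

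$$f_a(x)=f(x)+\tfrac16T[u,u,u]-\tfrac12\langle\bar y,Q[u,u]\rangle,\qquad G_a(x)=G(x)+\tfrac12Q[u,u]. \tag{17}$$

A subscript $a$ will refer to these data. The perturbation changes neither $F(\bar z)$ nor $F'(\bar z)$, so it preserves the stationary point, its multiplier and its inertia.

**Proposition 4.2.** *Let $f$ and $G$ be real-analytic near $\bar x$, with $1\le s<n$. Suppose that $F(\bar z)=0$ and that $F'(\bar z)$ is nonsingular. Then the data (17) satisfy (14) for almost every $a$.*

*Proof.* For $w=(\xi,\eta)$, direct differentiation gives

$$F_a''(z)[w]=\mathcal M(w,\tilde a):=\begin{pmatrix}\tilde T[\xi]+\sum_i\eta_i\tilde Q_i&(\tilde Q[\xi])^{\mathrm T}\\ \tilde Q[\xi]&0\end{pmatrix},$$

where

$$\tilde a=(\tilde T,\tilde Q)=\big(L_{xxx}(z)+T,\ G''(x)+Q\big).$$

*Step 1: averaging the determinant.* Let $\mathcal D$ be a product of balls in the spaces of $\tilde T$ and $\tilde Q$. We claim that for all $w$ with $\xi\ne0$ and all $q\in[1/2,1)$,

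$$\int_{\mathcal D}\left(\frac{|\det\mathcal M(w,\tilde a)|}{\|\xi\|^d}\right)^{-q}d\tilde a\le\frac{C}{(1-q)^n}, \tag{18}$$

with $C$ independent of $w$ and $q$.

Put $\hat\xi=\xi/\|\xi\|$ and $R=\tilde Q[\hat\xi]$. For almost every $\tilde Q$, the $s\times n$ matrix $R$ has rank $s$. Let the columns of $Z$ form an orthonormal basis of $\ker R$. The formula for a bordered determinant gives

$$\frac{|\det\mathcal M(w,\tilde a)|}{\|\xi\|^d}=\det(RR^{\mathrm T})\,|\det(S+S_0)|,$$

where

$$S=Z^{\mathrm T}\tilde T[\hat\xi]Z,\qquad S_0=\|\xi\|^{-1}Z^{\mathrm T}\Big(\sum_i\eta_i\tilde Q_i\Big)Z.$$

Fix $\tilde Q$ and integrate over $\tilde T$ first. The linear map $\tilde T\mapsto S$ is onto the symmetric matrices of order $n-s$. Since $(\hat\xi,Z)$ ranges over a compact set, the image of Lebesgue measure on the ball has uniformly bounded density and support in a fixed box.

When the leading principal minor of order $n-s-1$ of $S+S_0$ is nonzero, $\det(S+S_0)$ equals that minor times $\tau+\tau_0$. Here $\tau$ is the last diagonal entry of $S$, and $\tau_0$ does not depend on $\tau$. On a fixed bounded interval,

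$$\int|\tau+\tau_0|^{-q}\,d\tau\le\frac C{1-q}$$

uniformly in $\tau_0$. By induction on the order of the matrix, the integral of $|\det(S+S_0)|^{-q}$ is at most $C(1-q)^{-(n-s)}$, uniformly in $S_0$.

Now integrate over $\tilde Q$. The map $\tilde Q\mapsto R$ is also onto, uniformly in $\hat\xi$. The determinant $\det(RR^{\mathrm T})$ is the product, over the rows of $R$, of the squared distance from each row to the span of the preceding rows. These spans have codimension at least $n-s+1\ge2$. For any subspace $V$ of codimension at least two, the integral of $\operatorname{dist}(\cdot,V)^{-2q}$ over a fixed ball is at most $C/(1-q)$. Integrating over the rows from last to first gives $C(1-q)^{-s}$. This proves (18).

*Step 2: a change of variables.* Fix $a^0$, and consider the map $(z,a)\mapsto(w_a(z),\tilde a)$. For all $a$ we have $w_a(\bar z)=0$ and $w_a'(\bar z)=I$. The derivative of the map at $(\bar z,a^0)$ is therefore block triangular, with identity diagonal blocks.

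Consequently, for a small radius $r_1$ and a small ball $\mathcal A$ around $a^0$, the map is a diffeomorphism on a neighbourhood of $B_{r_1}\times\mathcal A$. We may also assume that $\|w_a(z)\|\le\frac32\|z-\bar z\|\le\frac14$ on this product. This implies $\omega(\|z-\bar z\|)\le C\omega(\|w_a(z)\|)$. Changing variables and using (18), we obtain

$$\int_{\mathcal A}\int_{B_{r_1}}j_a^{-q}\,d\nu\,da\le\frac C{(1-q)^n}\int_{\|w\|\le1/4}\Big(1+\ln\frac{\|w\|}{\|\xi\|}\Big)^2\omega(\|w\|)\,dw\le\frac C{(1-q)^n}.$$

The last integral is finite by polar coordinates: $t^{-1}\ln^{-2}(1/t)$ is integrable at zero, and $\ln^2\|\xi\|$ is integrable on the unit sphere of $\mathbb R^d$.

For an integer $i\ge2$, take $q=1-1/i$. Markov's inequality gives

$$\int_{\mathcal A}\nu\{z\in B_{r_1}\mid j_a(z)\le2^{-i}\}\,da\le C\,2^{-i}i^n.$$

Hence, for almost every $a\in\mathcal A$,

$$\sum_{i\ge2}2^i\,i^{-(n+2)}\,\nu\{z\in B_{r_1}\mid j_a(z)\le2^{-i}\}<\infty.$$

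The terms of this series are then bounded, which implies (14). Countably many balls $\mathcal A$ cover the parameter space. □

The main result deals with all stationary points of a problem at once.

**Theorem 4.3.** *Let $f$, $h$ and $g$ be real-analytic on $\mathbb R^n$. Add to $f$ a polynomial of degree at most three, and to each constraint function a polynomial of degree at most two. For Lebesgue almost all coefficients of these polynomials, every stationary point of the resulting problem is nondegenerate. Moreover, at every stationary point with $s\ge1$, and for all $\gamma>0$, $\varepsilon\in(0,1)$ and $c_+\ge c_->\|\bar y\|_\infty$,*

$$\pi(r)=O\big(r^s\ln^{n+4}(1/r)\big)\qquad\text{as }r\to0.$$

*If such a point is not a local minimizer, then also $\pi(r)\ge r^s/C$ for all small $r$.*

*Proof.* There are finitely many possible active sets $A$, so we fix one. If $s>n$, the image of a smooth map $\mathbb R^n\to\mathbb R^s$ is null. Thus, for almost all constant terms, the perturbed $G$ has no zeros.

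Let $s\le n$. Consider all pairs consisting of a perturbation and a zero $\bar z$ of the corresponding map $F$. Describe such a pair by the list $\vartheta$ formed by

$$\bar z,\quad f(\bar x),\quad G'(\bar x),\quad\bar H,\quad G''(\bar x),\quad L_{xxx}(\bar z),$$

all evaluated for the perturbed data, together with the coefficients added to $g_i$ for $i\notin A$.

The entries of $\vartheta$ can be prescribed freely, subject to the symmetry of derivatives. With the equations $G(\bar x)=0$ and $f'(\bar x)=-G'(\bar x)^{\mathrm T}\bar y$, they determine the Taylor coefficients at $\bar x$ of the polynomials added to $f$ and $G$. Thus the perturbation is a smooth function of $\vartheta$. The two parameter spaces have equal dimensions, because the $n+s$ entries of $\bar z$ replace those of $f'(\bar x)$ and $G(\bar x)$. This function therefore maps null sets to null sets.

The lists $\vartheta$ for which $F'(\bar z)$ is singular, or some component of $\bar\mu_A$ vanishes, form a null set.

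Suppose that $1\le s<n$. Among the remaining lists, those satisfying (14) form a Borel set, since it is enough to consider rational $r_0$, integer $C$ and dyadic $t$. Varying only $G''(\bar x)$ and $L_{xxx}(\bar z)$ amounts exactly to the perturbation (17). By Proposition 4.2 and Fubini's theorem, (14) fails only on a null set of lists.

Discard the images of these null sets. For every remaining perturbation, all stationary points are nondegenerate, and those with $1\le s<n$ satisfy (14). For these points, the upper bound follows from Lemma 3.1 and Theorem 4.1. If $s=n$, then $\|G(x)\|\ge\|u\|/C$ near $\bar x$, so $E$ is empty for small $r_0$ and $\pi(r)=0$. The lower bound is Proposition 3.2. □

**Remark 2.** Taking the unperturbed data to be zero, we see that the theorem applies to almost every problem with a cubic objective and quadratic constraints.

**Remark 3.** These results concern methods that rely on (3) and (4) alone. They do not apply if the inertia of the subproblem is checked, or if its solver returns only local minimizers. The distinction is visible in the run on `hs33` reported in [9]. There, the late Hessian modifications near a nonoptimal point were attributed to unbounded subproblems.

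## 5. Problems with affine constraints

Theorem 4.3 perturbs every constraint, whereas applications often have bounds and other affine constraints. We now show that a single generically curved active constraint is enough for $\pi(r)\to0$ when the others are affine.

A measurable set has *density zero* at a point if its relative volume in balls around that point tends to zero with the radius.

**Lemma 5.1.** *Let $\Psi$ be a $C^1$ map from a neighbourhood of $0\in\mathbb R^d$ to $\mathbb R^{d'}$. Suppose that as $r\to0$, the maps $\Psi_r=r^{-2}\Psi(r\,\cdot)$ converge in $C^1$ on the unit ball to a polynomial map $\Phi$ whose derivative is surjective somewhere. If a Borel set $X$ has density zero at $0$, so does $\Psi^{-1}(X)$.*

*Proof.* The derivative $\Phi'$ is surjective outside a proper algebraic set. Near any point of surjectivity, $\Phi$ can be completed by $d-d'$ linear functions to a diffeomorphism. On a sufficiently small ball around this point, the same completions of $\Psi_r$ are injective for small $r$, with bounded images and with Jacobians bounded away from zero.

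The volume of $\Psi_r^{-1}(r^{-2}X)$ in that ball is thus at most a constant times the volume of $r^{-2}X$ in a fixed bounded set. The latter tends to zero. Finitely many such balls cover the unit ball up to a set of arbitrarily small volume, which gives the assertion. □

**Theorem 5.2.** *Let $\bar x$ be a nondegenerate stationary point of a real-analytic problem, with $s<n$. Suppose that $G=(G_1,G_2)$, where $G_2$ is affine and $G_1$ has $s_1\ge1$ components. Apply (17) with $Q=(Q_1,0)$, leaving $G_2$ unchanged. Then, for almost every $(T,Q_1)$, we have $\pi(r)\to0$ as $r\to0$.*

*Proof.* Let $V=\bar x+\ker G_2'$, with orthonormal coordinates. Consider the problem of minimizing $f_a$ on $V$ subject to $(G_1)_a=0$, and mark its objects by hats.

The matrix $\hat F'$ is nonsingular at $(\bar x,\bar y_1)$, and $1\le s_1<\dim V$. Restriction of $(T,Q_1)$ to $\ker G_2'$ is a surjective linear map. By Proposition 4.2 and Theorem 4.1, the set $\hat E^\infty$ therefore has density zero at $(\bar x,\bar y_1)$ for almost every $(T,Q_1)$ and every $\kappa$.

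Put $P(x,y_1,y_2)=(x,y_1)$. A Newton step satisfies affine constraints exactly, so $PN$ takes values in $V\times\mathbb R^{s_1}$. If $x\in V$, projecting the first block of the Newton system onto $\ker G_2'$ shows that $PN(z)=\hat N(Pz)$. Hence, near $\bar z$ and with the same $\kappa$ in both problems,

$$E^\infty\subset E\cup(PN)^{-1}(\hat E^\infty). \tag{19}$$

Let $\Psi(\zeta)=PN(\bar z+\zeta)-P\bar z$. This map is analytic, with $\Psi(0)=0$ and $\Psi'(0)=0$. Thus $\Psi_r$ converges in $C^1$ to the quadratic Taylor term $\Phi$ of $\Psi$.

The restriction of $\Phi$ to $\ker G_2'\times\mathbb R^{s_1}\times\{0\}$ is the quadratic Taylor term of $\hat N$. By (13), its derivative at $\zeta$ is

$$\hat F'(P\bar z)^{-1}\hat F''(P\bar z)[\zeta].$$

For a fixed $\zeta$ with nonzero primal part, (18) shows that this matrix is nonsingular for almost every $(T,Q_1)$. By Lemma 5.1, the second set on the right of (19) has density zero at $\bar z$. So does the first, by (8). Lemma 3.1 completes the proof. □

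**Remark 4.** Lemma 5.1 also gives a result for finitely many iterations, without genericity or analyticity. Suppose that the data are $C^3$, that $\bar x$ is nondegenerate with $s\ge1$, and that $F''(\bar z)[\zeta]$ is nonsingular for some $\zeta$. By (13), the lemma applies to $N(\bar z+\cdot)-\bar z$. Hence every $N^{-k}(E)$ has density zero at $\bar z$. Any fixed number of iterations thus proceeds without modification or backtracking from a set of density one. We do not know whether this rank condition alone implies $\pi(r)\to0$, nor whether the logarithm in Theorem 4.3 can be removed.

The last example shows that the assumption $s_1\ge1$ cannot be dropped. It also shows that the attraction depends on how the feasible set is described.

**Example 5.3.** Let $n=2$, $l=1$, $m=0$, and $f(x)=-x_1^2/2+x_1^3/3$. On the line $x_2=0$, the origin is a nondegenerate strict local maximizer, with $\bar\lambda=0$. For either description of this line below, the Newton step gives

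$$x_1^+=\frac{x_1^2}{2x_1-1}.$$

First take $h(x)=x_2$. If $x_1^0\ne0$, then $x^1$ is feasible and differs from $\bar x$. By (11), $\Delta_1>0$ for starting points close to $\bar z$. Thus $\pi(r)=1$ for small $r$. The same argument applies after almost every cubic perturbation of $f$, since it only needs the coefficient of $x_1^3$ and the Newton map's first primal component to be nonzero.

Now take $h(x)=e^{x_2}-1$. For $|x_1|,|x_2|\le1/4$,

$$x_2^+=x_2-1+e^{-x_2}\ge x_2^2/3,\qquad|x_1^+|\le2x_1^2.$$

Let $b=\max\{12,4\kappa\}$. If $|x_2|\ge bx_1^2$, then

$$x_2^+\ge b^2x_1^4/3\ge b\,(x_1^+)^2.$$

So the region $|x_2|\ge bx_1^2$ is invariant in $U$. If $r_0\le1/(4\kappa)$, this region does not meet $E$, because there

$$|h(x)|\ge|x_2|/2\ge\kappa(x_1^2+x_2^2).$$

Its complement has relative volume $O(r)$ in $B_r$. Together with Proposition 3.2, this shows that $\pi(r)$ is of exact order $r$.

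With the constraint written as $x_2=0$, the safeguards intervene from almost every nearby starting point. With the same constraint written as $e^{x_2}=1$, the model algorithm converges quadratically to the maximizer from a set of density one.
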